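\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coll}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bp}{\bm{\phi}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Short Proof of the Oracle Property in Robust Subgroup Analysis
for Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
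\maketitle

\begin{abstract}
Concave pairwise fusion is a common way of finding latent subgroups. Its basic
guarantee is the oracle property: the estimator that knows the subgroups is a
local minimizer of the penalized criterion. Xu, Li and Zheng (2026) give such a
theorem for accelerated failure time models with censored outcomes and diverging
dimensions. We prove it from one Lipschitz inequality and one bound on the
Kaplan--Meier weights. The proof does not expand the loss or the penalty,
inverts no matrix, and does not use convexity of the loss. The conclusion holds
almost surely and simultaneously in the tuning parameter. Our signal condition
is weaker than the one used in the original proof. The printed statement omits a
margin that this proof uses, and we show by example that it is false without one.
\end{abstract}

\textit{Running title}: Oracle property by exact penalization

\textit{Key words}: Censoring, Exact penalty, Kaplan--Meier weights, Oracle
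property, Pairwise fusion

\section{Introduction}\label{sec:intro}

A covariate need not act in the same way on everyone in a sample. A drug may
delay relapse in some patients only, and a credit indicator may predict default
for one kind of borrower but not for another. When the relevant subgroups are
not recorded, they have to be estimated together with the effects.

There are two main ways of doing so. One fits a mixture model, as in
\citet{shen}. The other gives each subject its own coefficient and applies a
concave penalty, such as SCAD \citep{fanli}, to all pairwise differences. It was
introduced by \citet{mahuang}, and has been carried over to treatment effects
\citep{ma2020}, M-regression \citep{cheng} and censored linear regression
\citep{yan}. Its oracle property is usually proved in two steps, following a
scheme found in \citet{ke}. The penalized criterion is first analyzed on the
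space of coefficients that are constant on each subgroup. A general point is
then compared with its subgroup averages by Taylor expansion. For the related
problem of convex clustering, exact recovery is proved by constructing
subgradients and checking optimality conditions \citep{panahi,sun}.

\citet{xu} combined concave fusion with a robust loss and inverse probability
weights. Their main result, Theorem~2 of that paper, is the oracle property of
this method. They first linearize the estimating equation to bound the error of
the oracle estimator, which is their Theorem~1. They then run the two-step
argument, referring to \citet{ma2020} for the derivative of the penalty term.

Our proof differs from theirs in three respects. (a) The linearization is
dropped. Its preliminary step, which places the oracle estimator in a small
ball, already gives all the accuracy needed. (b) The two-step argument is
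replaced by one inequality. Copying the coefficient of a well-chosen member to
its whole subgroup raises the loss by no more than it lowers the penalty. This
is the exact penalty principle for Lipschitz functions
\citep[Proposition~2.4.3]{clarke}; see also \citet{burke}. It needs neither a
reduced criterion nor a subgradient construction. (c) The required bound on the
Kaplan--Meier weights is proved rather than quoted, so the only outside tool is
Hoeffding's inequality.

The contributions are threefold. First, we give this short, self-contained
proof. Second, it yields more: the result is almost sure, is simultaneous in the
tuning parameter, and covers nonconvex losses. Third, we settle what can be
proved under the printed hypotheses. The original proof of the main theorem uses
two assumptions missing from its statement, and we show that neither can be
dropped. We also show that two assertions of Theorem~1 of \citet{xu}, which our
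proof does not need, fail as printed.

Section~\ref{sec:model} describes the model and the deterministic inequality.
Section~\ref{sec:theory} states the theorems, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:disc} closes with discussions. The
proofs are in the Supplementary Material below, where Appendices~A and~B contain
the whole proof of the main theorem.

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, extreme eigenvalues are
$\Lambda_{\min}$ and $\Lambda_{\max}$, dots denote derivatives, and
$u_n\gg v_n$ means $v_n/u_n\to0$. Hoeffding's inequality \citep{hoeffding}
states that independent centered variables with $|X_k|\le v_k$ satisfy
$\PP(|\sum_kX_k|>x)\le2\exp\{-x^2/(2\sum_kv_k^2)\}$ for $x>0$.

\section{Model and Method}\label{sec:model}

\subsection{Heterogeneous AFT models}

The failure times follow the accelerated failure time (AFT) model
\[
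\log T_i=\bz_i^\top\ba_{0i}+\bx_i^\top\bb_0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with covariates $\bz_i\in\RR^q$ and $\bx_i\in\RR^p$, on which we condition.
There is an unknown partition $G_1,\dots,G_K$ of the subjects such that
$\ba_{0i}=\br_{0k}$ for $i\in G_k$. Its smallest and largest classes have sizes
$G_{\min}$ and $G_{\max}$. All of $p$, $q$ and $K$ may depend on $n$.

The censoring times $C_i$ are independent copies of a positive variable $C$ with
survival function $S$. They are independent of the failure times, and ties
between a failure time and a censoring time have probability zero. These are the
usual conventions for inverse probability weighting, and they are implicit in
\citet{xu}. We observe $T_i^*=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$, and
put $Y_i^*=\log T_i^*$.

\subsection{Fusion as an exact penalty}

Let $\wh S$ be the Kaplan--Meier estimator of $S$. Define the weights
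$w_i=\Delta_i/S(T_i^*)$ and $\wh w_i=\Delta_i/\wh S(T_i^*)$, both zero when
$\Delta_i=0$. The criterion of \citet{xu} is
$Q_n(\ba,\bb;\lambda)=F_n(\ba,\bb)+P_\lambda(\ba)$, where
\[
F_n(\ba,\bb)=\sum_{i=1}^n\wh w_i\,\rho(Y_i^*-\bz_i^\top\ba_i-\bx_i^\top\bb),
\qquad
P_\lambda(\ba)=\sum_{i<j}p_\lambda(\|\ba_i-\ba_j\|).
\]
Here $\rho$ is a robust loss, for instance the Huber loss, whose derivative is
$\max\{-\tau,\min(t,\tau)\}$. Of the penalty we use only that, for a constant
$c>0$,
\begin{equation}\label{eq:pen}
p_\lambda(0)=0,\qquad \lim_{t\downarrow0}p_\lambda(t)/t=\lambda,\qquad
p_\lambda\text{ is constant on }[c\lambda,\infty).
\end{equation}
SCAD with parameter $a$ satisfies this with $c=a$, and its derivative is
positive on $(0,a\lambda)$. Let $\Omega$ be the set of $\ba\in\RR^{nq}$ that are
constant on each $G_k$. The following statement is deterministic.

\begin{prop}\label{prop:exact}
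Assume \eqref{eq:pen}. Let $F$ be any real function such that
$|F(\ba,\bb)-F(\ba',\bb)|\le M\sum_i\|\ba_i-\ba_i'\|$ for all $\ba,\ba',\bb$,
and let $(\wh\ba,\wh\bb)$ minimize $F$ over $\Omega\times\RR^p$. Suppose that
$\lambda>2M/G_{\min}$, and that $\|\wh\ba_i-\wh\ba_j\|>c\lambda$ whenever $i$
and $j$ lie in different subgroups. Then $(\wh\ba,\wh\bb)$ is a local minimizer
of $F+P_\lambda$ on $\RR^{nq}\times\RR^p$. It is strict if the minimizer over
$\Omega\times\RR^p$ is unique.
\end{prop}

\section{Theoretical results}\label{sec:theory}

Put $d=p+Kq$ and $\bp=(\bb^\top,\br_1^\top,\dots,\br_K^\top)^\top\in\RR^d$, with
true value $\bp_0$. Define $\bU_i\in\RR^d$ by
$\bU_i^\top\bp=\bx_i^\top\bb+\bz_i^\top\br_k$ for $i\in G_k$, and let $\bU$ have
rows $\bU_i^\top$. The score with the true weights is
\[
\Phi_n^S(\bp)=\sum_{i=1}^nw_i\,\dot\rho(Y_i^*-\bU_i^\top\bp)\,\bU_i .
\]

\begin{condition}\label{c1}
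The penalty satisfies \eqref{eq:pen}.
\end{condition}

\begin{condition}\label{c2}
For some $\nu>0$, we have $C\le\nu$ almost surely and $\pi_0:=\PP(C=\nu)>0$.
\end{condition}

\begin{condition}\label{c3}
The loss is differentiable, and $|\dot\rho|\le L$ for a constant $L$.
\end{condition}

\begin{condition}\label{c4}
For constants $c_1,c_2$, all covariates satisfy $\|\bx_i\|\le c_1\sqrt p$ and
$\|\bz_i\|\le c_2\sqrt q$.
\end{condition}

\begin{condition}\label{c5}
For some $\gamma>0$ and $0<r<1/2$, almost surely
\[
A_n:=\inf_{\|\bp-\bp_0\|\ge n^{-\gamma}}\|\Phi_n^S(\bp)\|\gg n^{1/2+r}\sqrt d .
\]
\end{condition}

Each of Conditions~\ref{c1}--\ref{c4} is implied by the condition with the same
number in \citet{xu}. We have removed their requirements on the second
derivative of the loss, the errors and the eigenvalues of the design, as well as
convexity. Condition~\ref{c5} is the hypothesis of their Theorem~1. It
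introduces the exponents in their rate
\[
\xi_n=\max\{n^{1-\gamma},\,n^{1/2+r}\sqrt d\}/G_{\min}.
\]
Since $G_{\min}\le n/K$, we always have $n^{-\gamma}\le\xi_n/K$.

An oracle estimator $(\wh\ba^{or},\wh\bb^{or})$ is a minimizer of $F_n$ over
$\Omega\times\RR^p$. We write $\wh\bp^{or}$ for the corresponding point of
$\RR^d$. As in \citet{xu}, the minimum is taken to be attained, which is
automatic for the Huber loss. It need not be unique.

\begin{theo}\label{thm:rate}
Under Conditions~\ref{c2}--\ref{c5}, almost surely for all large $n$, every
oracle estimator satisfies
\[
\|\wh\bp^{or}-\bp_0\|<n^{-\gamma}\le\xi_n/K .
\]
\end{theo}

Let $b_n=\min_{k\ne l}\|\br_{0k}-\br_{0l}\|$, with $b_n=\infty$ in the
homogeneous case $K=1$. We can now state the main theorem.

\begin{theo}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c5}, almost surely for all large $n$, every
oracle estimator is a local minimizer of $Q_n(\cdot,\cdot\,;\lambda)$ for every
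$\lambda$ such that
\begin{equation}\label{eq:range}
\lambda>\frac{4Lc_2\sqrt q\,\log^2n}{G_{\min}}
\qquad\text{and}\qquad b_n\ge c\lambda+2n^{-\gamma}.
\end{equation}
The local minimum is strict if the oracle estimator is unique.
\end{theo}

The lower bound on $\lambda$ is $o(\xi_n)$, and $n^{-\gamma}\le\xi_n$. So
\eqref{eq:range} holds for large $n$ in both cases of the next statement, which
is the theorem of \citet{xu}.

\begin{coll}\label{cor}
Assume Conditions~\ref{c1}--\ref{c5} and $\lambda\gg\xi_n$. Suppose that
$b_n-2\xi_n\ge c\lambda$, or that $b_n>c'\lambda$ for a constant $c'>c$. Then,
with probability tending to one, $Q_n(\cdot,\cdot\,;\lambda)$ has a local
minimizer equal to $(\wh\ba^{or},\wh\bb^{or})$.
\end{coll}

\begin{remark}\label{rem:printed}
Theorem~2 of \citet{xu} is printed with $b_n>c\lambda$, but Step~1 of its proof
uses $b_n-2\xi_n>c\lambda$. Corollary~\ref{cor} gives the printed form for every
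constant admissible in Condition~\ref{c1} except the smallest, and for the
smallest it is false (Example~1). The printed statement also does not list
Condition~\ref{c5}. It inherits that condition through $\xi_n$ and through its
proof, which starts from their Theorem~1, and it is false without it
(Example~2).
\end{remark}

Theorem~1 of \citet{xu} asserts the rate $o(\xi_n)$, which
Theorem~\ref{thm:rate} gives when $G_{\min}=o(n)$. In general this rate fails
under their hypotheses (Example~3). Their argument uses
$\EE\Phi_n^S(\bp_0)=\mathbf 0$, which may fail if failures can occur after
$\nu$. For completeness we recover the rate when they cannot. The main theorem
does not depend on this result.

\begin{prop}\label{prop:o}
Assume Conditions~\ref{c2}--\ref{c5}, $\Lambda_{\max}(\bU^\top\bU)=O(n)$, and
$T_i<\nu$ almost surely for all $i$. Let $\rho$ be convex with Lipschitz
derivative. Let the errors be independent copies of $\varepsilon$, where
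$\EE\dot\rho(\varepsilon)=0$, $\ddot\rho(\varepsilon)$ exists almost surely, and
$\kappa:=\EE\ddot\rho(\varepsilon)>0$. Then, almost surely,
$\|\wh\bp^{or}-\bp_0\|=o(n^{-\gamma})$. In particular,
$\max_i\|\wh\ba_i^{or}-\ba_{0i}\|=o(\xi_n)$ and
$\|\wh\ba^{or}-\ba_0\|=o(\sqrt{G_{\min}\vee G_{\max}}\,\xi_n)
=o(\sqrt{G_{\max}}\,\xi_n)$.
\end{prop}

Only $T_i<\nu$ is additional to the setting of \citet{xu}. They invert the
matrix $\bV_n=\sum_iw_i\ddot\rho(\varepsilon_i)\bU_i\bU_i^\top$, which would
vanish if $\kappa=0$.

\section{Counterexamples}\label{sec:examples}

The three examples share a design with $p=q=1$ and $K=2$. Split the subjects as
evenly as possible into blocks $B_0,B_1,B_2$. To refute a limit it suffices to
consider $n=3m$. Let $(x_i,z_i)=(1,0)$ on $B_0$ and $(0,1)$ elsewhere, and take
$G_1=B_0\cup B_1$ and $G_2=B_2$. Set $\beta_0=\rho_{01}=0$ and $\rho_{02}=b_n$.
The errors are $\pm1$ with equal probabilities, the loss is Huber's with
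$\tau=2$, and the penalty is SCAD with $c=a$. Take $\gamma=1/4$ and $r=1/8$, so
that $\xi_n=3n^{-1/4}$ for large $n$. Conditions~1--4 hold throughout, in the
stronger form of \citet{xu}, as does their growth condition $\xi_n\to0$.

Write $\wh\bp^{or}-\bp_0=\wh\bd=(\wh\delta_0,\wh\delta_1,\wh\delta_2)^\top$. The
oracle problem separates over the blocks. Since the loss is quadratic on
$[-2,2]$, in this design
$\wh\delta_j=\sum_{B_j}\wh w_i\varepsilon_i/\sum_{B_j}\wh w_i$. We use two
observations.

(i) If $0<|\wh\rho_2^{or}-\wh\rho_1^{or}|<a\lambda$, the oracle estimator is not
a local minimizer. Indeed, move all coefficients in $G_2$ a distance $t$ towards
$\wh\rho_1^{or}$. At $t=0$ the loss has derivative zero and the penalty has a
negative derivative.

(ii) The $j$th coordinate of $\Phi_n^S(\bp_0+\bd)$ is a monotone function of
$\delta_j$ alone, and is affine on $[-1/3,1/3]$. Suppose that almost surely the
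three slopes are $-m\{1+o(1)\}$ and the score has a zero $\bd^*$ with
$\|\bd^*\|\le\{1/2+o(1)\}n^{-1/4}$. For large $n$, every $\bd$ with
$\|\bd\|\ge n^{-1/4}$ then has $|\delta_j-\delta_j^*|\ge n^{-1/4}/4$ for some
$j$. Hence $A_n\ge mn^{-1/4}/5\gg n^{5/8}$, and Condition~\ref{c5} holds.

\subsection{Example 1 (The margin and the limiting variance)}

Let $b_n=1$. Let $\log C$ be uniform on $(0,1)$ with probability $1/2$, and
equal to $3$ otherwise. A subject with $\varepsilon_i=-1$ has $w_i=\wh w_i=1$.
Suppose that $N$ subjects have $\varepsilon_i=1$ and that $N'$ of them are
uncensored. These $N'$ subjects have $w_i=2$ and $\wh w_i=N/N'$. Thus
$\EE w_i=1$, $\EE w_i\varepsilon_i=0$ and $\EE w_i^2=3/2$. By Hoeffding's
inequality, (ii) applies with $\|\bd^*\|=O(\sqrt{\log n/n})$.

We have $N-2N'=\sum_i(1-w_i)\varepsilon_i$, and each block contains a fraction
$1/3+o_P(1)$ of the $N'$ subjects. Therefore
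\begin{equation}\label{eq:lin}
m\wh\delta_j=\sum_{i\in B_j}w_i\varepsilon_i
+\frac13\sum_{i=1}^n(1-w_i)\varepsilon_i+o_P(\sqrt n),
\end{equation}
and $\sqrt m(\wh\delta_2-\wh\delta_1)\to N(0,3)$ in distribution. Choose
$a\lambda=1-1/n$, so that $b_n>c\lambda$ and $\lambda\gg\xi_n$. The estimated
gap $1+\wh\delta_2-\wh\delta_1$ lies in $(0,a\lambda)$ with probability tending
to $1/2$. By (i), the oracle property fails.

Theorem~1 of \citet{xu} also asserts that
$\mathbf a^\top\mathcal V_n^{-1/2}\wh\bd\to N(0,1)$ for unit vectors
$\mathbf a$, where $\mathcal V_n=\EE(\bV_n^{-1}\bm\Sigma_n\bV_n^{-1})$ and
$\bm\Sigma_n=\sum_iw_i^2\dot\rho(\varepsilon_i)^2\bU_i\bU_i^\top$. To define the
expectation, discard the exponentially rare event that $\bV_n$ is singular. Here
$\mathcal V_n=v_n\mathbf I_3$ with
$v_n=\EE\{\sum_{B_0}w_i^2/(\sum_{B_0}w_i)^2\}$. The ratio is at most one, so
Hoeffding's inequality gives $mv_n\to3/2$. For
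$\mathbf a=(1,1,1)^\top/\sqrt3$, summing \eqref{eq:lin} over $j$ yields
\[
\mathbf a^\top\mathcal V_n^{-1/2}\wh\bd
=\sqrt{\frac2{3n}}\sum_{i=1}^n\varepsilon_i+o_P(1)
\xrightarrow{d}N(0,2/3).
\]
So that assertion is false. The matrix $\mathcal V_n$ omits the well-known
effect of estimating $S$; see \citet{stute} and \citet{bang}.

\subsection{Example 2 (Condition 5 cannot be dropped)}

Let $\log C=3/2$, $b_n=3/4$ and $a\lambda=1/2$. The blocks $B_0$ and $B_1$ are
fully observed, while in $B_2$ only subjects with negative errors are. Hence
$\wh\rho_1^{or}\to0$ and $\wh\rho_2^{or}\to-1/4$ in probability. By (i), the
oracle property fails with probability tending to one.

\subsection{Example 3 (The order $\xi_n$ is attained)}

Let $\log C=3$ and $b_n=1$, and change $z_i$ to $3$ for
$k=\lfloor mn^{-1/4}/3\rfloor$ members of $B_2$. These members are censored
exactly when $\varepsilon_i=1$, nobody else is censored, and
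$w_i=\wh w_i=\Delta_i$. Almost surely,
\[
\sum_{B_2}\Delta_iz_i\varepsilon_i=-3k/2+O(\sqrt{n\log n}),\qquad
\sum_{B_2}\Delta_iz_i^2=m+O(k).
\]
The ratio of these sums is $\wh\delta_2=-\{1/2+o(1)\}n^{-1/4}$, and the other
two coordinates are $O(\sqrt{\log n/n})$. So (ii) applies with $\bd^*=\wh\bd$,
and yet $\|\wh\bp^{or}-\bp_0\|/\xi_n\to1/6$.

\section{Discussions}\label{sec:disc}

The oracle property rests on two facts: the fitted subgroup effects are more
than $c\lambda$ apart, and no single subject has much influence on the loss.
Our proofs of these facts do not use convexity, so Theorem~\ref{thm:main}
applies, under Condition~\ref{c5}, to losses such as Tukey's bisquare.

Like the original theorem, it concerns a local minimizer and does not say that
an algorithm will find it. We have also not supplied a replacement for the
normal limit refuted in Example~1. A correct limit in diverging dimension must
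account for the estimated weights, and we leave it open.

\newpage
\begin{center}
{\bf\Large Supplementary Material}
\end{center}

Appendix~A proves the deterministic proposition, and Appendix~B deduces the main
theorem. Appendix~C proves Proposition~\ref{prop:o} and is not used elsewhere.

\section*{Appendix A: Proof of Proposition 1}

Given $\ba$, let $D_k$ be the sum of $\|\ba_i-\ba_j\|$ over the pairs $i<j$ in
$G_k$, and put $\mu=2M/G_{\min}$. The average of
$\sum_{i\in G_k}\|\ba_i-\ba_j\|$ over $j\in G_k$ is $2D_k/|G_k|$. Choose a $j$
for which this sum is at most its average, and give every member of $G_k$ the
coefficient $\ba_j$. Doing so for each $k$ produces $\ba'\in\Omega$ with
\[
F(\wh\ba,\wh\bb)\le F(\ba',\bb)\le F(\ba,\bb)+\mu\sum_kD_k .
\]
Now let $\ba$ be close to $\wh\ba$. Distances between subgroups still exceed
$c\lambda$, so their penalties are unchanged. Distances $t$ within subgroups are
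small, so $p_\lambda(t)\ge\mu t$, because $\mu<\lambda$. Hence
\[
P_\lambda(\wh\ba)\le P_\lambda(\ba)-\mu\sum_kD_k .
\]
Adding the two displays proves local minimality. Near $\wh\ba$ the second is
strict unless $\ba\in\Omega$, which gives the last assertion. \qed

\section*{Appendix B: Proofs of Theorems 1 and 2}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

We need one fact about the weights, proved at the end of this appendix.

\begin{lemma}\label{lem}
Under Condition~\ref{c2}, almost surely
$\sum_i|\wh w_i-w_i|=O(\sqrt{n\log n})$, and $\max_i\wh w_i\le2\log^2n$ for all
large $n$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:rate}.}
The score with weights $\wh w_i$ vanishes at $\wh\bp^{or}$, and
$\|\bU_i\|\le(c_1+c_2)\sqrt d$. So, as in the opening step of \citet{xu},
\[
\|\Phi_n^S(\wh\bp^{or})\|\le L(c_1+c_2)\sqrt d\,\sum_i|\wh w_i-w_i| .
\]
By Lemma~\ref{lem} and Condition~\ref{c5}, the right side is eventually smaller
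than $A_n$. The definition of $A_n$ then forces
$\|\wh\bp^{or}-\bp_0\|<n^{-\gamma}$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Almost surely for large $n$, Lemma~\ref{lem} shows that $F_n$ satisfies the
Lipschitz bound of Proposition~\ref{prop:exact} with
$M=2Lc_2\sqrt q\log^2n$, and Theorem~\ref{thm:rate} gives
$\|\wh\br_k^{or}-\wh\br_l^{or}\|>b_n-2n^{-\gamma}$ for $k\ne l$. Neither fact
involves $\lambda$. Proposition~\ref{prop:exact} therefore applies to every
$\lambda$ satisfying \eqref{eq:range}. \qed

\medskip
\citet{xu} use without proof the bound
$\sup_{t<\nu}|\wh S(t)-S(t)|=o(n^{-1/2+r})$. A reader who grants it may stop
here, since it gives bounded weights with total error $o(n^{1/2+r})$, which
serves equally well above. We prove Lemma~\ref{lem} so as to assume nothing
about the distribution of the failure times. For classical results near the end
of the support and for nonidentical distributions, see \citet{gill} and
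\citet{zhou}. The grouping of factors below goes back to \citet{km}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem}.}
Condition on the failure times and relabel so that $T_1\ge\dots\ge T_n$. Put
$t_k=\min(T_k,\nu)$, $t_{n+1}=0$, $I_k=I(C_k\ge t_k)$ and
$\sigma_k=\PP(C\ge t_k)\ge\pi_0$. Let $S_k(t)=k^{-1}\#\{j\le k:C_j\ge t\}$.

Let subject $i$ be uncensored, so that $w_i=1/\sigma_i$, and let $k\ge i$. At a
censoring time $u\in[t_{k+1},t_k)$ the risk set is $\{j\le k:C_j\ge u\}$, which
contains $i$. The Kaplan--Meier factors over this interval thus telescope to
$S_k(t_k)/S_k(t_{k+1})$. Multiplying over $k\ge i$ and using $S_n(0)=1$ gives
\begin{equation}\label{eq:km}
\wh S(T_i)=S_i(t_i)\prod_{k>i}J_k,\qquad
J_k=\frac{S_k(t_k)}{S_{k-1}(t_k)}
=1+\frac1k\Big(\frac{I_k}{S_{k-1}(t_k)}-1\Big).
\end{equation}
Write $e_k=\sqrt{(\log n)/k}$. By Hoeffding's inequality and
$\sum_{j>k}j^{-2}\le1/k$, outside an event of probability $O(n^{-2})$,
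\[
S_{k-1}(t_k)=\sigma_k+O(e_k),\qquad
\sum_{j>k}\frac{I_j/\sigma_j-1}{j}=O(e_k)\qquad(2\le k\le n).
\]
All constants depend only on $\pi_0$. By the Borel--Cantelli lemma, these bounds
hold almost surely for large $n$.

Let $\ell=\lceil\log^2n\rceil$, so that $e_\ell\to0$. For $k>\ell$ we get
$\log J_k=(I_k/\sigma_k-1)/k+O(e_k/k)$. Since $\sum_{k>i}e_k/k\le2e_i$, it
follows that $\prod_{k>i}J_k=1+O(e_i)$ for every $i\ge\ell$. Also
$S_i(t_i)=S_{i-1}(t_i)+O(1/i)$. Thus \eqref{eq:km} gives
$|\wh w_i-w_i|=O(e_i)$ for $i\ge\ell$, and these errors sum to
$O(\sqrt{n\log n})$.

For an uncensored $i<\ell$, use $S_i(t_i)\ge1/i$ and $J_k\ge(k-1)/k$ for
$i<k\le\ell$. Then $\wh S(T_i)\ge\{1+O(e_\ell)\}/\ell$, so
$\wh w_i\le2\log^2n$ for large $n$. These subjects add only $O(\log^4n)$ to the
sum. \qed

\section*{Appendix C: Proof of Proposition 2}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

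Put $s=n^{-\gamma}$ and $\omega=n^{1/2+r}\sqrt d$. Define
\[
f(\bd)=\sum_iw_i\{\rho(\varepsilon_i-\bU_i^\top\bd)-\rho(\varepsilon_i)\},
\]
and define $\wh f$ likewise with $\wh w_i$. Then $\wh\bp^{or}-\bp_0$ minimizes
$\wh f$, and $\nabla f(\bd)=-\Phi_n^S(\bp_0+\bd)$. Since $T_i<\nu$, we have
$\EE(w_i\mid T_i)=1$. Hence $R(\bd):=\EE f(\bd)=\sum_ih(\bU_i^\top\bd)$, where
$h(t)=\EE\{\rho(\varepsilon-t)-\rho(\varepsilon)\}$. The function $h$ is convex
and Lipschitz, and dominated convergence gives $h(t)\sim\kappa t^2/2$ as
$t\to0$. So $h$ lies between two positive multiples of $\min(t^2,|t|)$, and for
a constant $c_0>0$,
\begin{equation}\label{eq:scale}
R(\eta\bd)\ge c_0\eta^2R(\bd)\ge0\qquad(0<\eta\le1).
\end{equation}

\noindent\textbf{Step 1.} We show that almost surely, for large $n$,
\begin{equation}\label{eq:unif}
|f(\bd)-R(\bd)|\le2\omega s\quad\text{and}\quad
|\wh f(\bd)-R(\bd)|\le2\omega s\qquad\text{for all }\|\bd\|\le2s .
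\end{equation}
The $i$th term of $f(\bd)$ is at most $L|\bU_i^\top\bd|/\pi_0$ in absolute
value, and the squares of these bounds sum to $O(ns^2)$. Hoeffding's inequality
gives $\PP\{|f(\bd)-R(\bd)|>\omega s\}\le2\exp(-c_*n^{2r}d)$ for a constant
$c_*>0$. The ball has an $(s/n)$-net with at most $(1+4n)^d$ points, and the
union bound over this net is summable in $n$. Both $f$ and $R$ are
$O(n)$-Lipschitz, so passing from the net to the ball costs $O(s)$. Finally,
Lemma~\ref{lem} gives $|\wh f-f|=O(s\sqrt{dn\log n})=o(\omega s)$ on the ball.
This proves \eqref{eq:unif}.

\medskip
\noindent\textbf{Step 2.} We turn Condition~\ref{c5} into growth of $f$, using
the device of \citet{ekeland}. Since $\EE\dot\rho(\varepsilon)=0$, the
continuous function $\dot\rho$ has a zero, so $\rho$ and $f$ are bounded below.
For $\|\bd\|=2s$, let $\bu$ minimize $f(\bu)+(A_n/2)\|\bu-\bd\|$ over $\RR^d$.
Then $\|\nabla f(\bu)\|\le A_n/2$, so $\|\bu\|<s$. Comparing $\bu$ with $\bd$
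gives $f(\bd)\ge f(\bu)+A_ns/2$. By \eqref{eq:unif} and $R(\bu)\ge0$, we obtain
$R(\bd)\ge(A_n/2-4\omega)s$.

Fix $\eta\in(0,1]$. Since $A_n\gg\omega$, \eqref{eq:scale} and \eqref{eq:unif}
show that for large $n$ and all $\|\bd\|=2s$,
\[
\wh f(\eta\bd)\ge\{c_0\eta^2(A_n/2-4\omega)-2\omega\}s>0=\wh f(\mathbf 0).
\]
By convexity, every minimizer of $\wh f$ has norm less than $2\eta s$. As $\eta$
is arbitrary, $\|\wh\bp^{or}-\bp_0\|=o(n^{-\gamma})$. The remaining claims follow
from $n^{-\gamma}\le\xi_n$ and
$\|\wh\ba^{or}-\ba_0\|^2=\sum_k|G_k|\,\|\wh\br_k^{or}-\br_{0k}\|^2$. \qed

\end{document}
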